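\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{informal}{Informal Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\amax}{a_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}

\title{One Step of Optimism:\\ Constant Regret Beyond Two Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $\alpha$-Optimistic Fictitious Play, each player best responds to the opponent's history, with extra weight $\alpha$ on the last action. Lazarsfeld, Piliouras, Sim and Skoulakis proved that for $\alpha=1$ this unregularized algorithm has constant regret in $2\times2$ zero-sum games with a unique, interior equilibrium. We extend their theorem to games of every size. For any fixed $\alpha\ge20$ and every $n$, we prove a constant, \emph{dimension-free} regret bound on an \emph{open set} of $n\times n$ games with interior equilibria that contains all positive diagonal matrices. For every $\alpha\ge1$, we prove constant regret in all $m\times n$ games whose equilibrium best responses form a rank-one subgame, determine exactly which $2\times n$ games have constant regret, and remove all assumptions and the condition number from the $2\times2$ bound. These upper bounds hold under any tiebreaking rule. Finally, we show that $\alpha=1$ is not enough in higher dimensions: on the $3\times3$ identity matrix, a simple tiebreaking rule gives regret $\sqrt{T/3}+O(1)$.
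\end{abstract}

\section{Introduction}

Fictitious Play (FP), introduced by \citet{brown}, has each player best respond to the opponent's past actions. It uses no regularizer and no stepsize, and in every zero-sum game the sum of the players' regrets is sublinear \citep{robinson}. We call this sum the \emph{regret}. It can nevertheless grow quickly. On the $n\times n$ identity matrix it can reach order $T^{1-1/n}$ under adversarial tiebreaking \citep{dp}, and even under lexicographic tiebreaking the tight rate for diagonal matrices is $\sqrt T$ \citep{alw}. Regularized optimistic algorithms, by comparison, have constant regret \citep{rs,sals}.

\citet{lpss} showed that regularization is not always needed for this optimal rate. They define the family $\alpha$-OFP, in which the opponent's last action receives extra weight $\alpha$, and analyze the case $\alpha=1$, called Optimistic Fictitious Play (OFP). Their main theorem gives constant regret under any tiebreaking rule in $2\times2$ games with a unique, interior Nash equilibrium (NE). They leave larger games open, and they record an informal conjecture of \citet{alw} that OFP has constant regret on diagonal matrices. We therefore ask: \emph{in which games beyond $2\times 2$ does one step of optimism give constant regret?}

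\subsection{Our Contributions}

Our main result gives constant regret in every dimension, with one fixed value of $\alpha$.

\begin{informal}[See Theorem~\ref{thm:diag}]
\emph{Let $\alpha\ge20$. For every $n$, there is an open set of $n\times n$ games with unique, interior equilibria, containing all positive diagonal matrices, on which $\alpha$-OFP has regret at most $O(\alpha)$ times the largest payoff, under any tiebreaking rule.}
\end{informal}

To our knowledge this is the first constant regret bound for $\alpha$-OFP in games whose equilibria use more than two actions. Our second result includes the original choice $\alpha=1$ and contains the theorem of \citet{lpss}. The \emph{core} of a game consists of the actions that are best responses at some equilibrium. The \emph{core rank} is the rank of the corresponding submatrix after the value of the game is subtracted from each entry.

\begin{informal}[See Theorems~\ref{thm:rank} and~\ref{thm:2n}]
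\emph{Let $\alpha\ge1$. Under any tiebreaking rule, $\alpha$-OFP has $O(1)$ regret in every $m\times n$ game of core rank at most one. A $2\times n$ game has $O(1)$ regret unless the first player's optimal strategies form a nontrivial segment of interior strategies. In that case the worst-case regret is $\Theta(\log T)$.}
\end{informal}

For $2\times2$ games, the constant of \citet{lpss} is $8\amax(1+2\amax/a_{\rm gap})^2$, where $\amax$ is the largest entry and $a_{\rm gap}$ is the smallest difference between two entries. We replace it by $8D$, where $D$ is the range of the payoffs, and we assume nothing about the equilibria. Our last result shows that, for $\alpha=1$, the rank condition cannot be relaxed to rank two.

\begin{informal}[See Theorem~\ref{thm:lb}]
\emph{On the $3\times3$ identity matrix, OFP can have regret $\Theta(\sqrt T)$ when ties go to the most recently played action.}
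\end{informal}

So if arbitrary tiebreaking is allowed, the conjecture on diagonal matrices is false for $\alpha=1$ and true for $\alpha\ge20$. Table~\ref{tab} collects the bounds.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
\textbf{Games} & $\alpha=1$ & $\alpha\ge20$\\
\midrule
$2\times2$, unique interior NE \citep{lpss} & $O(\amax^3/a_{\rm gap}^2)$ & \\
\midrule
all $2\times2$ & $8D$ & $4(\alpha+1)D$\\
$m\times n$, core rank $\le1$ & $O(1)$ & $O(1)$\\
$2\times n$ & $O(1)$ or $\Theta(\log T)$ & $O(1)$ or $\Theta(\log T)$\\
$n\times n$ positive diagonal & $\Omega(\sqrt T)$ on $I_3$ & $(\alpha+4)\amax$\\
open neighborhood of these & $\Omega(\sqrt T)$ on $I_3$ & $4\alpha\amax$\\
\bottomrule
\end{tabular}
\caption{Regret of $\alpha$-OFP in the worst case over initializations and tiebreaking rules. The last five rows are proved here.}
\label{tab}
\end{table}

\subsection{Other Related Work}

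\noindent\textbf{Optimistic learning in games.}
The constant regret bounds of \citet{rs} and \citet{sals} use the stability of the iterates that a bounded stepsize provides. Best responses have no such stability. \citet{cwk} study a different unregularized method, which adds the opponent's anticipated best response to the history.

\smallskip
\noindent\textbf{Fictitious Play.}
We use the view of regret as an energy of the payoff vectors from \citet{alw}, \citet{lpsw} and \citet{lpss}. The weights in our diagonal analysis modify the weight vector of \citet{alw}: we replace their duality gap by a fixed level and delay one player's counts by a round. We also adapt the induction of \citet{robinson} to prove a preliminary convergence lemma. For standard FP, \citet{wang} and \citet{alw26} give slow examples with no ties after the first round.

\smallskip
\noindent\textbf{Learning in $2\times n$ games.}
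\citet{berger} proved that FP converges in nondegenerate $2\times n$ games. \citet{moon} showed that FP can keep oscillating across a full-dimensional set of interior optimal strategies. The same oscillation drives our logarithmic lower bound.

\section{Preliminaries}

Let $\Delta_n$ be the probability simplex, with vertices $e_1,\dots,e_n$. For an integer $n$, write $[n]=\{1,\dots,n\}$. For a statement $P$, write $[P]=1$ if $P$ holds and $[P]=0$ otherwise.

\subsection{Online Learning in Zero-Sum Games}

Fix $A\in\R^{m\times n}$, with value $v$ and payoff range $D=\max A_{ij}-\min A_{ij}$. Player~1 chooses rows and maximizes, and Player~2 chooses columns and minimizes. The profile in round $t\ge0$ is $x^t=(x_1^t,x_2^t)\in\Delta_m\times\Delta_n$. The cumulative payoff vectors $y^t=(y_1^t,y_2^t)$ satisfy
\[
y^0=0,\qquad y^{t+1}=y^t+Jx^t,\qquad J=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix}.
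\]
The \emph{energy} and the \emph{regret} are
\[
\Psi(y)=\max_i y_{1,i}+\max_j y_{2,j},\qquad \reg(T)=\Psi(y^{T+1}).
\]
The average of $x^0,\dots,x^T$ has duality gap $\reg(T)/(T+1)$. Constant regret thus gives convergence at rate $O(1/T)$.

\begin{definition}
Let $\mathcal I$ be the set of rows that are best responses to some optimal strategy of Player~2, and define the set of columns $\mathcal J$ symmetrically. These are the \emph{core} actions. The \emph{core rank} is the rank of $(A_{ij}-v)_{i\in\mathcal I,\,j\in\mathcal J}$.
\end{definition}

\subsection{Optimistic Fictitious Play}

A \emph{run} of $\alpha$-OFP starts from any $x^0\in\Delta_m\times\Delta_n$. In each round $t\ge1$ it plays a pure profile
\begin{equation}
x^t=(e_{i_t},e_{j_t})\in\argmax_{x\in\Delta_m\times\Delta_n}\ip{x}{y^t+\alpha Jx^{t-1}}.
\tag{$\alpha$-OFP}\label{eq:ofp}
\end{equation}
Any pure maximizer is allowed, so a statement about all runs covers all initializations and all tiebreaking rules.

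We use three elementary facts. The last holds because one round changes the difference between two coordinates of a player's payoff vector by at most $D$.
\begin{itemize}
\item[(F1)] $\ip{x}{Jx}=0$ for all $x$.
\item[(F2)] $\Psi(y^{t+1})\le\Psi(y^t)+D$.
\item[(F3)] If a player uses an action in round $s\ge1$, then for $t\ge s$ its coordinate in $y^t$ is within $(\alpha+t-s)D$ of that player's largest coordinate.
\end{itemize}

\section{Regret Bounds for $\alpha$-Optimistic Fictitious Play}

\begin{theorem}\label{thm:diag}
Let $\alpha\ge20$, let $A=\mathrm{diag}(a_1,\dots,a_n)$ with all $a_k>0$, and let $\amax=\max_k a_k$.
\begin{enumerate}
\item[(i)] Every run on $A$ satisfies $\reg(T)\le(\alpha+4)\amax$ for all $T$.
\item[(ii)] There is an open neighborhood $\mathcal U\subset\R^{n\times n}$ of $A$ such that every $B\in\mathcal U$ has a unique, interior NE, and every run on $B$ satisfies $\reg(T)\le4\alpha\amax$ for all $T$.
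\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:rank}
Let $\alpha\ge1$.
\begin{enumerate}
\item[(i)] On every $2\times2$ game, every run satisfies $\reg(T)\le4(\alpha+1)D$ for all $T$.
\item[(ii)] If $A\in\R^{m\times n}$ has core rank at most one, there is a constant $C(A,\alpha)$ such that every run satisfies $\reg(T)\le C(A,\alpha)$ for all $T$.
\end{enumerate}
\end{theorem}

Part (ii) covers every game with a unique NE $x^*$ in which some player, say Player~1, uses at most two actions. Indeed, every matrix game has an equilibrium that gives positive probability to all pure best responses \citep{gt}. Hence $|\mathcal I|\le2$, and $x_1^*$ is a linear dependence among the rows of $(A_{ij}-v)_{i\in\mathcal I,j\in\mathcal J}$.

A $2\times n$ game has an \emph{interior plateau} if Player~1 has more than one optimal strategy and none of them is pure.

\begin{theorem}\label{thm:2n}
Let $\alpha\ge1$ and $A\in\R^{2\times n}$. If $A$ has no interior plateau, every run has $\reg(T)=O(1)$. Otherwise, every run has $\reg(T)=O(\log T)$, and every run with lexicographic tiebreaking has $\reg(T)=\Omega(\log T)$. The constants depend only on $A$ and $\alpha$.
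\end{theorem}

Under \emph{recency tiebreaking}, a player chooses the tied action that it used most recently in rounds $t\ge1$. If it has used none of them, it chooses the one of lowest index.

\begin{theorem}\label{thm:lb}
Let $\alpha=1$, $A=I_3$, $x_1^0=(\frac13,\frac13,\frac13)$ and $x_2^0=e_3$. Under recency tiebreaking, for all $T\ge0$,
\[
\reg(T)-\big\lfloor\sqrt{T/3+1}\big\rfloor\in\{-\tfrac13,\tfrac23\}.
\]
\end{theorem}

Theorems~\ref{thm:diag} and~\ref{thm:rank} are proved in Sections~\ref{sec:diag} and~\ref{sec:rank}, with supporting proofs in Appendices~\ref{app:diag} and~\ref{app:core}. Theorems~\ref{thm:2n} and~\ref{thm:lb} are proved in Appendices~\ref{app:2n} and~\ref{app:lb}.

\subsection{Intuition and Overview of Proof Techniques}

\paragraph{A maximum principle for diagonal games.}
On a diagonal matrix, Player~1 either copies the opponent's last action or plays an action of largest cumulative payoff. We assign each action a weight that copying leaves unchanged. A failure to copy moves one unit of weight between two actions, and lower bounds on the weights lead to upper bounds on the energy. The difficulty is that the smallest weight can decrease in exchanges between actions with nearly equal diagonal entries. We therefore bound the total weight of each such pair as well. A counting argument shows that no bound on triples is needed, which is why $\alpha$ need not grow with $n$.

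\paragraph{From strict inequalities to an open set.}
The maximum principle holds with strict inequalities. As a result, copying fails only finitely often, and any excess energy is eventually lost. Since this holds for all tiebreaking rules, a compactness argument carries the regret bound to nearby matrices.

\paragraph{Finitely many energy levels in rank one.}
In any game, the cumulative payoff $\ip{x^t}{y^t}$ of the current profile can increase only when the two players switch actions in consecutive rounds. In a rank-one game, each such pattern of switches determines the energy up to a constant. There are finitely many patterns, so the energy can rise only through finitely many intervals of bounded length.

\section{Bounded Energy Near Diagonal Games}\label{sec:diag}

In this section $\alpha\ge20$ and $A=\mathrm{diag}(a_1,\dots,a_n)$ with all $a_k>0$. It is useful to allow arbitrary initial payoffs. A \emph{warm run} starts from any vector $y^2$ and any pure profile $x^1$, and follows \eqref{eq:ofp} and $y^{t+1}=y^t+Jx^t$ for $t\ge2$. An ordinary run is a warm run from round $2$ on.

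\subsection{Weights and Barriers}

Write $p^t=y_1^t$ and $q^t=-y_2^t$, so that $\Psi(y^t)=\max_k p^t_k-\min_k q^t_k$. Round $t$ adds $a_{j_t}$ to $p_{j_t}$ and $a_{i_t}$ to $q_{i_t}$. For $t\ge2$ the update rule reads
\begin{equation}\label{eq:rules}
i_t\in\argmax_k\big(p_k^t+\alpha a_k[j_{t-1}=k]\big),\qquad
j_t\in\argmin_k\big(q_k^t+\alpha a_k[i_{t-1}=k]\big).
\end{equation}

Let $H_k^t=p_k^t-q_k^{t+1}$. A round $t\ge3$ is a \emph{transfer from $\ell$ to $k$} if $i_t=\ell$, $j_{t-1}=k$ and $k\ne\ell$. In a transfer, $H^t=H^{t-1}+a_ke_k-a_\ell e_\ell$. In every other round, $H^t=H^{t-1}$.

Fix a nonempty set $S\subseteq[n]$ and a level $C\in\R$, and let $M^t=\max_{k\in S}p_k^t$. For $k\in S$ and $t\ge2$, define the \emph{weight} and the \emph{barrier}
\[
w_k^t=\frac{C-H_k^t}{a_k},\qquad b_k^t=\alpha+\frac{C-M^{t+1}+q_k^t}{a_k}.
\]
A transfer from $\ell$ to $k$ lowers $w_k$ by one and raises $w_\ell$ by one. Round $t$ is a \emph{push by $\ell\in S$} if $j_t=\ell$ and $p_\ell^{t+1}=M^{t+1}$. Every round with $M^{t+1}>M^t$ is a push.

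\begin{lemma}\label{lem:step}
Let $t\ge3$, $k,\ell\in S$ and $\rho=a_\ell/a_k$.
\begin{enumerate}
\item[(1)] If round $t$ is a transfer from $\ell$ to $k$, then $p_\ell^t=M^t$, $\;w_k^t\ge b_k^{t-1}$, and $b_\ell^{t-1}\ge\alpha+w_\ell^t-2$.
\item[(2)] $b_k^t-b_k^{t-1}=[i_{t-1}=k]-(M^{t+1}-M^t)/a_k$.
\item[(3)] If round $t$ is a push by $\ell$, then $b_k^t\ge\alpha[i_{t-1}\ne k]+\rho(w_\ell^{t-1}-2)$.
\item[(4)] If round $t$ is a push by $\ell$ and $i_{t-1}=k$, then $b_k^t\ge w_k^{t-1}-2\rho$.
\end{enumerate}
\end{lemma}

\begin{definition}
Distinct actions $k,j$ are \emph{close} if $3/4\le a_j/a_k\le4/3$. The vector $w^t$ is \emph{safe} if $w_k^t\ge8$ for all $k\in S$, and $w_k^t+w_j^t\ge20$ for all close $k,j\in S$.
\end{definition}

The next lemma is the maximum principle. Both lemmas are proved in Appendix~\ref{app:diag}.

\begin{lemma}\label{lem:key}
Let $k\in S$ and $2\le t_0<t$. Suppose that $b_k^{t_0}\ge\alpha$ and that $w^{t_0},\dots,w^{t-1}$ are safe.
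\begin{enumerate}
\item[(1)] For $t_0\le r\le t$ we have $b_k^r>8$. If $a_k=\max_{h\in S}a_h$, then $b_k^r\ge\alpha$ for these $r$.
\item[(2)] If round $t$ is a transfer from $\ell\in S$ to $k$, then $w_k^t>8$, and $w_k^t+w_j^t>20$ for every $j\in S\setminus\{\ell\}$ close to $k$.
\end{enumerate}
\end{lemma}

\subsection{Bounded Energy on Diagonal Matrices}

\begin{proposition}\label{prop:bounded}
Every warm run on $A$ satisfies $\Psi(y^t)\le\Psi(y^2)+(\alpha+2)\amax$ for all $t\ge2$.
\end{proposition}

\begin{proof}
Take $S=[n]$ and $C=\Psi(y^2)+10\amax$. Then $w_k^2\ge10$ and $b_k^2\ge\alpha$ for every $k$. A transfer from $\ell$ to $k$ lowers only $w_k$, and it preserves $w_k+w_\ell$. By Lemma~\ref{lem:key}(2) and induction, every $w^t$ is safe. Lemma~\ref{lem:key}(1) then gives $b_k^t>8$ for all $k$ and $t$. Hence
\[
\Psi(y^t)\le\max_k\,(M^{t+1}-q_k^t)=\max_k\big(C+(\alpha-b_k^t)a_k\big)\le C+(\alpha-8)\amax.\qedhere
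\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diag}(i)]
By (F2), $\Psi(y^1)$ and $\Psi(y^2)$ are at most $2\amax$. Apply Proposition~\ref{prop:bounded}.
\end{proof}

\subsection{Energy Dissipation and Nearby Games}

The NE of $A$ is $x^*=(\mu,\mu)$, where $\mu_k$ is proportional to $1/a_k$. Since $\ip{x^*}{Jx}=0$ for every profile $x$, the quantity $\ip{x^*}{y^t}$ is constant along a warm run on $A$. Define the \emph{excess energy}
\begin{equation}\label{eq:Phi}
\Phi(y)=\Psi(y)-\ip{x^*}{y}=\sum_{i=1}^2\sum_{k=1}^n\mu_k\Big(\max_h y_{i,h}-y_{i,k}\Big).
\end{equation}

\begin{proposition}\label{prop:dissipate}
Every warm run on $A$ has finitely many transfers, and it satisfies $\Phi(y^t)\le(2\alpha+2)\amax$ for infinitely many $t$.
\end{proposition}

\begin{proof}
Each $H_k^t$ is at most $\Psi(y^t)$, which is bounded above by Proposition~\ref{prop:bounded}. The sum $\sum_kH_k^t/a_k$ is constant, and $H_k^t\in H_k^2+a_k\mathbb Z$. So $H^t$ takes finitely many values.

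Suppose there are infinitely many transfers. Join two actions by an edge if infinitely many transfers occur between them, and let $S$ be a connected component with $|S|\ge2$. Choose a time after which all transfers are along edges and every value taken by $H^t$ recurs infinitely often. Call the subsequent rounds \emph{late}. Let $C$ be the least level for which $w^t$ is safe in all late rounds.

Let $U$ be a nonempty proper subset of $S$. By connectedness, $\sum_{k\in U}w_k^t$ changes infinitely often, and it takes finitely many values. This has two consequences.
\begin{enumerate}
\item[(a)] The sum attains its minimum over late rounds at infinitely many transfers from $S\setminus U$ to $U$.
\item[(b)] There are infinitely many transfers from each $k\in S$. By Lemma~\ref{lem:step}(1), $b_k^{t_0}\ge\alpha$ for some late $t_0$. Thus Lemma~\ref{lem:key} applies to every $k\in S$ and all sufficiently large $t$.
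\end{enumerate}

By the minimality of $C$, some safety constraint is tight in a late round. Let $U$ be its singleton or close pair. If $U\ne S$, then (a) contradicts the strict inequalities of Lemma~\ref{lem:key}(2). Otherwise $S=U=\{k,j\}$, say with $a_k\ge a_j$. Lemmas~\ref{lem:key}(1) and~\ref{lem:step}(1) give $w_k^t\ge\alpha$ at all sufficiently late transfers to $k$. By (a) applied to $\{k\}$, the same bound holds in all late rounds. Then $w_k^t+w_j^t\ge28$, so the constraint is not tight. This contradiction proves the first claim.

Eventually, then, $i_t=j_{t-1}$ and $H^t$ is constant. Every action is played infinitely often. Otherwise some $q_k^t$ would stay bounded while $q_{j_t}^t\to\infty$, contrary to \eqref{eq:rules}.

Let $k$ minimize the final value of $H_k$, and take any large $t$ with $i_t=j_{t-1}=k$. By \eqref{eq:rules},
\[
\max_h p_h^t\le p_k^t+\alpha\amax,\qquad
q_k^{t+1}\le q_k^{t-1}+2\amax\le\min_h q_h^t+(\alpha+2)\amax.
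\]
Hence $\Psi(y^t)\le H_k^t+(2\alpha+2)\amax$. Finally, $H_k^t\le\sum_h\mu_hH_h^t\le\ip{x^*}{y^t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diag}(ii)]
Keep $\Phi$ as in \eqref{eq:Phi}, defined using $A$. Let $R=(2\alpha+3)\amax$ and $R'=(3\alpha+6)\amax$. We claim that for all $B$ close enough to $A$, every warm run on $B$ with $\Phi(y^2)\le R$ has $\Phi(y^t)\le R'$ for all $t$.

If not, there are matrices $B_N\to A$, each with a warm run that starts with $\Phi\le R$ and has $\Phi>R'$ at some time $t_N$. Restart each run at the last time before $t_N$ at which $\Phi\le R$, and renumber the rounds. We then have
\[
\Phi(y^2)\le R,\qquad \Phi(y^t)>R\ \text{ for }2<t\le t_N,\qquad \Phi(y^{t_N})>R'.
\]
Adding a constant to one player's payoff vector changes neither $\Phi$ nor the best responses. So we may assume that $y_1^2$ and $y_2^2$ both have largest coordinate zero. By \eqref{eq:Phi}, the initial vectors then lie in a compact set.

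Pass to a subsequence along which $y^2$ converges, the profile in each fixed round is eventually constant, and $t_N$ is either constant or tends to infinity. The best-response conditions are weak inequalities, so the limit is a warm run on $A$ with $\Phi(y^2)\le R$. If $t_N$ is constant, this run reaches $\Phi\ge R'>R+(\alpha+2)\amax$, contrary to Proposition~\ref{prop:bounded}. If $t_N\to\infty$, it has $\Phi(y^t)\ge R$ for all $t>2$, contrary to Proposition~\ref{prop:dissipate}. This proves the claim.

For $B$ near $A$, the vectors $B^{-\top}\mathbf 1$ and $B^{-1}\mathbf 1$ are positive. Their normalizations form an interior NE $x^B$, which is unique because $B$ is invertible. By continuity we may assume $x^B\le\frac65x^*$ coordinatewise. Two rounds of arbitrary play on $A$ from $y^0=0$ give $\Psi(y^1),\Phi(y^2)\le2\amax$, so we may also assume that every run on $B$ has $\Psi(y^1),\Phi(y^2)\le3\amax$.

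Every run on $B$ satisfies $\ip{x^B}{y^t}=0$. Expanding as in \eqref{eq:Phi} and using the claim, we get for $t\ge2$
\[
\Psi(y^t)=\Psi(y^t)-\ip{x^B}{y^t}\le\tfrac65\Phi(y^t)\le\tfrac65(3\alpha+6)\amax\le4\alpha\amax.\qedhere
\]
\end{proof}

\section{Bounded Energy in Games of Core Rank One}\label{sec:rank}

In this section $A$ is arbitrary and $\alpha\ge1$.

\subsection{One-Step Energy Growth}

For $t\ge1$, let $E^t=\ip{x^t}{y^t}$. By (F1) we also have $E^t=\ip{x^t}{y^{t+1}}$, and by (F3),
\begin{equation}\label{eq:E}
E^t\le\Psi(y^t)\le E^t+2\alpha D.
\end{equation}

\begin{lemma}\label{lem:E}
For $t\ge1$, we have $E^{t+1}-E^t\le\alpha^2\ip{x^{t+1}-x^t}{J(x^t-x^{t-1})}$.
\end{lemma}

\begin{proof}
Let $u^t=y^t+\alpha Jx^{t-1}$ and $d=x^{t+1}-x^t$. Then $E^{t+1}-E^t=\ip{d}{y^{t+1}}$, and \eqref{eq:ofp} gives $\ip{d}{u^t}\le0\le\ip{d}{u^{t+1}}$. Now take the inner product of $d$ with the identity
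\[
y^{t+1}=\alpha u^t-(\alpha-1)u^{t+1}+\alpha^2J(x^t-x^{t-1}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}(i)]
Suppose $t\ge2$ and $E^{t+1}>E^t$. The right side of Lemma~\ref{lem:E} vanishes if either player uses a single action in rounds $t-1,t,t+1$. So both players use both actions in these rounds. By (F3), each player's two coordinates of $y^{t+1}$ differ by at most $(\alpha+2)D$.

The average $\bar x$ of $x^0,\dots,x^t$ satisfies $\ip{\bar x}{y^{t+1}}=0$ by (F1). Hence $E^{t+1}\le\Psi(y^{t+1})\le2(\alpha+2)D$. Since $E^1,E^2\le2D$, induction gives $E^t\le2(\alpha+2)D$ for all $t$. Apply \eqref{eq:E}.
\end{proof}

\subsection{Bounded Energy of Planar Dynamics}

Call a set $\mathcal X$ of pure profiles \emph{planar} if there is a map $\pi:\mathcal X\to\R^2$ with $\ip{x}{Jx'}=\det(\pi(x),\pi(x'))$ for all $x,x'\in\mathcal X$. If $A_{ij}=v+r_ic_j$ on a submatrix, then the profiles of that submatrix form a planar set, with $\pi(e_i,e_j)=(r_i,c_j)$.

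\begin{proposition}\label{prop:planar}
There is a constant $C_0=C_0(A,\alpha)$ such that, whenever $1\le s\le t$ and $x^s,\dots,x^{t-1}$ lie in a planar set, $\Psi(y^t)\le\Psi(y^s)+C_0$.
\end{proposition}

\begin{proof}
By (F2) we may assume $t\ge s+3$. Call $r$ a \emph{rise} if $s<r<t-1$ and $E^{r+1}>E^r$. Its \emph{type} is the triple $(x,x',x'')=(x^{r-1},x^r,x^{r+1})$. For such a triple, Lemma~\ref{lem:E} gives
\[
\sigma:=\ip{x}{Jx'}+\ip{x'}{Jx''}+\ip{x''}{Jx}=-\ip{x''-x'}{J(x'-x)}\ne0.
\]
Consider the affine combination
\[
z=\sigma^{-1}\big(\ip{x'}{Jx''}\,x+\ip{x''}{Jx}\,x'+\ip{x}{Jx'}\,x''\big).
\]
There are at most $(mn)^3$ types, so the absolute values of its three coefficients sum to at most a constant $\Lambda=\Lambda(A)$.

Any $a,b,c\in\R^2$ satisfy $\det(b,c)a+\det(c,a)b+\det(a,b)c=0$. Planarity therefore gives $\ip{z}{Jx^u}=0$ for $s\le u<t$. Thus $\ip{z}{y^{r+1}}=\ip{z}{y^s}$ at every rise $r$ of this type.

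By (F3), the inner products of $x,x',x''$ with $y^{r+1}$ differ from one another by at most $2(\alpha+2)D$. The last two are $E^r$ and $E^{r+1}$, so both are within $2\Lambda(\alpha+2)D$ of $\ip{z}{y^s}$. Hence all the intervals $[E^r,E^{r+1}]$ of one type lie in a single interval of length $4\Lambda(\alpha+2)D$.

If $E^{t-1}>E^{s+1}$, the intervals of the rises cover $[E^{s+1},E^{t-1}]$. It follows that
\[
E^{t-1}-E^{s+1}\le4(mn)^3\Lambda(\alpha+2)D.
\]
The proposition follows from \eqref{eq:E} and (F2).
\end{proof}

The next lemma, proved in Appendix~\ref{app:core}, confines play to the core.

\begin{lemma}\label{lem:core}
There is $K=K(A,\alpha)\ge1$ such that every run uses only core actions in rounds $t\ge K$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rank}(ii)]
The core profiles form a planar set. By (F2), Lemma~\ref{lem:core} and Proposition~\ref{prop:planar}, $\Psi(y^t)\le KD+C_0$ for all $t$.
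\end{proof}

\begin{remark}
Suppose $A=-A^\top$ has rank at most two, as every skew-symmetric $3\times3$ matrix does. Then $A_{ij}=r_ic_j-c_ir_j$ for some vectors $r,c$, and the profiles $(e_i,e_i)$ form a planar set with $\pi(e_i,e_i)=(2r_i,c_i)$. So Proposition~\ref{prop:planar} also gives constant regret for all runs with $x_1^t=x_2^t$, including those on weighted Rock-Paper-Scissors with three actions.
\end{remark}

\section{Discussion and Conclusion}

A fixed extra weight on the last action gives constant regret, with no regularization, on an open set of games with interior equilibria in every dimension. For $\alpha=1$, our results determine the dimensions in which the theorem of \citet{lpss} holds: OFP has constant regret in every $m\times n$ game with a unique NE, under every tiebreaking rule, if and only if $\min(m,n)\le2$. Sufficiency follows from Theorem~\ref{thm:rank}(ii). For necessity, extend $I_3$ by rows of $-1$'s and then by columns of $2$'s. The NE stays unique, and the run and regret of Theorem~\ref{thm:lb} are unchanged.

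\paragraph{Limitations.}
Our bounds concern the sum of the two regrets. The threshold $20$ is not optimized, and the compactness argument gives no explicit size for $\mathcal U$. Theorem~\ref{thm:lb} uses ties, so it does not decide whether OFP with lexicographic tiebreaking has bounded regret on each fixed diagonal matrix. Remark~\ref{rem:lex} shows that any such bound must grow with $n$. We also do not know whether every game with a unique NE has constant regret for some value of $\alpha$.

\appendix

\section{Proofs for the Diagonal Maximum Principle}\label{app:diag}

\subsection{Proof of Lemma~\ref{lem:step}}

(1) Since $j_{t-1}=k\ne\ell$, rule \eqref{eq:rules} gives $p_\ell^t\ge p_h^t$ for all $h$, and $p_\ell^t\ge p_k^t+\alpha a_k$. So $p_\ell^t=M^t$, and
\begin{align*}
a_kw_k^t&=C-p_k^t+q_k^{t+1}\ge C-M^t+\alpha a_k+q_k^{t-1}=a_kb_k^{t-1},\\
a_\ell w_\ell^t&=C-M^t+q_\ell^{t+1}\le C-M^t+q_\ell^{t-1}+2a_\ell=a_\ell(b_\ell^{t-1}-\alpha+2).
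\end{align*}

(2) This follows from $q_k^t-q_k^{t-1}=a_k[i_{t-1}=k]$.

(3) In a push by $\ell$, we have $M^{t+1}\le p_\ell^{t-1}+2a_\ell$. Since $j_t=\ell$, rule \eqref{eq:rules} gives $q_k^t\ge q_\ell^t-\alpha a_k[i_{t-1}=k]$. Therefore
\[
a_kb_k^t\ge\alpha a_k[i_{t-1}\ne k]+C-p_\ell^{t-1}+q_\ell^t-2a_\ell
=\alpha a_k[i_{t-1}\ne k]+a_\ell(w_\ell^{t-1}-2).
\]

(4) Since $i_{t-1}=k$, rule \eqref{eq:rules} gives $p_k^{t-1}+\alpha a_k\ge p_\ell^{t-1}\ge M^{t+1}-2a_\ell$. Therefore
\[
a_kw_k^{t-1}=C-p_k^{t-1}+q_k^t\le\alpha a_k+C-M^{t+1}+q_k^t+2a_\ell=a_kb_k^t+2a_\ell.
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:key}}

\paragraph{Part (1).}
Since $b_k^{t_0}\ge\alpha$, it suffices to consider rounds $t_0<r\le t$ with $b_k^r<b_k^{r-1}$. By Lemma~\ref{lem:step}(2), such a round is a push by some $h\in S$. Let $\rho=a_h/a_k$.

If $i_{r-1}\ne k$, then Lemma~\ref{lem:step}(3) and safety give $b_k^r\ge\alpha$.

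Suppose $i_{r-1}=k$. As $M^{r+1}-M^r\le a_h$, Lemma~\ref{lem:step}(2) forces $\rho>1$. This is impossible when $a_k$ is largest in $S$, which proves the second claim. If $\rho>4/3$, then Lemma~\ref{lem:step}(3) gives $b_k^r\ge6\rho>8$. If $1<\rho\le4/3$, then $k$ and $h$ are close, and Lemma~\ref{lem:step}(3) and (4) give
\[
20\le w_k^{r-1}+w_h^{r-1}\le(b_k^r+2\rho)+(b_k^r/\rho+2).
\]
If $b_k^r\le8$, this yields $2\rho+8/\rho\ge10$, which is false for $1<\rho<4$. So $b_k^r>8$.

\paragraph{Part (2).}
By Lemma~\ref{lem:step}(1) and Part (1), $w_k^t\ge b_k^{t-1}>8$. Let $j\in S\setminus\{\ell\}$ be close to $k$, and suppose for contradiction that $w_k^t+w_j^t\le20$. Since $w_j^t=w_j^{t-1}\ge8$,
\begin{equation}\label{eq:low}
b_k^{t-1}\le20-w_j^t<20.
\end{equation}
Recall that $b_k^{t_0}\ge\alpha\ge20$. Let $s$ be the last time in $\{t_0,\dots,t-1\}$ with $b_k^s\ge20$, and let $W=\{s+1,\dots,t-1\}$. By \eqref{eq:low}, $W$ is nonempty. Define
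\[
N=|\{r\in W:i_{r-1}=k\}|,\qquad N_h=|\{r\in W:j_r=h\}|,\qquad \Gamma=M^t-M^{s+1}.
\]
Summing Lemma~\ref{lem:step}(2) over $W$ and using \eqref{eq:low} gives
\begin{equation}\label{eq:Gamma}
\Gamma/a_k=N+b_k^s-b_k^{t-1}\ge N+w_j^t>0.
\end{equation}

\emph{Step 1: $N_\ell+N_j\le N$.}
Throughout $W$ we have $b_k^r<20\le\alpha$. By Lemma~\ref{lem:step}(3), every push $r\in W$ therefore has $i_{r-1}=k$, and so it leaves $b_h^r\ge\alpha$ for all $h\in S\setminus\{k\}$. Barriers decrease only at pushes, and in particular round $s+1$ is a push. Hence $b_h^r\ge\alpha$ throughout $W$. By the definition of the barriers,
\begin{equation}\label{eq:sep}
q_k^r<M^{r+1}-C\le q_h^r\qquad\text{for all }r\in W,\ h\in S\setminus\{k\}.
\end{equation}
By \eqref{eq:rules}, Player~2 can choose $\ell$ or $j$ in a round $r\in W$ only if $i_{r-1}=k$.

\emph{Step 2: $N_\ell\ge\frac3{10}\Gamma/a_k$.}
We have $p_\ell^t=M^t$ and $p_\ell^{s+1}\le M^{s+1}$, so $N_\ell a_\ell\ge\Gamma>0$. Let $r$ be the last round of $W$ with $j_r=\ell$. Then $p_\ell^{r+1}=M^t\ge M^{r+1}$, so $r$ is a push by $\ell$. Lemma~\ref{lem:step}(3) gives $20>b_k^r\ge6a_\ell/a_k$, that is, $1/a_\ell>\frac3{10}/a_k$.

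\emph{Step 3: $N_j+w_j^t\ge\frac34\Gamma/a_k$.}
By \eqref{eq:sep} with $r=t-1$,
\[
p_j^t=C+q_j^{t+1}-a_jw_j^t\ge M^t-a_jw_j^t.
\]
Since $p_j^{s+1}\le M^{s+1}$, we get $N_ja_j\ge\Gamma-a_jw_j^t$. The claim follows from $a_j\le\frac43a_k$.

Together, the three steps give $N+w_j^t\ge\frac{21}{20}\Gamma/a_k$, which contradicts \eqref{eq:Gamma}. \qed

\section{Reduction to the Core}\label{app:core}

We first adapt the argument of \citet{robinson} to approximate best responses.

\begin{lemma}\label{lem:rob}
For every $A$, $\beta\ge0$ and $\varepsilon>0$, there is $Q$ with the following property. Let $y^s$ be arbitrary, and let $y^{r+1}=y^r+Jx^r$ for $s\le r<t$. Suppose each $x^r$ is pure, and each player's action in $x^r$ is within $\beta$ of that player's largest coordinate in $y^r$. Then
\[
\Psi(y^t)\le\Psi(y^s)+\varepsilon(t-s)+Q.
\]
\end{lemma}

\begin{proof}
We use induction on $m+n$. Let $Q'\ge0$ work, with $\varepsilon/2$, for all proper submatrices of $A$. Choose an integer $L\ge1$ with $\varepsilon L/2\ge Q'+2(\beta+D)$, and let $Q=2(\beta+LD)$. We now use induction on $t-s$. If $t-s<L$, the bound follows from (F2). Otherwise consider the last $L$ rounds.

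Suppose every action of both players is used in these rounds. Then every coordinate of $y^t$ is within $\beta+LD$ of its player's largest. The average $\bar x$ of $x^s,\dots,x^{t-1}$ satisfies $\ip{\bar x}{y^t}=\ip{\bar x}{y^s}\le\Psi(y^s)$ by (F1). So $\Psi(y^t)\le\Psi(y^s)+Q$. This case always applies when $m=n=1$.

Otherwise, delete an unused action, and let $\Psi'$ be the energy of the remaining coordinates. The actions of $x^{t-1}$ remain, so
\[
\Psi(y^t)\le\Psi'(y^t)+2(\beta+D)\le\Psi'(y^{t-L})+\varepsilon L/2+Q'+2(\beta+D)\le\Psi(y^{t-L})+\varepsilon L.
\]
Apply the inductive bound to $y^{t-L}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
By (F3), Lemma~\ref{lem:rob} applies with $s=1$ and $\beta=\alpha D$. So the duality gap $\Psi(y^t)/t$ of the average $\bar x^t$ of $x^0,\dots,x^{t-1}$ tends to zero, uniformly over runs.

If the lemma fails, there is a sequence of runs that use one fixed non-core action in rounds $t_N\to\infty$. Along a subsequence, the averages $\bar x^{t_N}$ converge, and their limit is an NE. By (F3), the action is within $\alpha D/t_N$ of a best response to $\bar x^{t_N}$. It is therefore a best response at the limit, which puts it in the core. This is a contradiction.
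\end{proof}

\section{Proof of Theorem~\ref{thm:2n}: Games with Two Rows}\label{app:2n}

Identify a strategy of Player~1 with the probability $\xi$ of row~1. The payoff against column $j$ is $f_j(\xi)=A_{2j}+c_j\xi$, where $c_j=A_{1j}-A_{2j}$. Let $[\xi_-,\xi_+]$ be the set of optimal strategies of Player~1. If $\xi_-=\xi_+$, this strategy is a linear dependence among the rows of $(A_{ij}-v)_{i\in\mathcal I,j\in\mathcal J}$, and Theorem~\ref{thm:rank}(ii) applies.

Assume from now on that $\theta=\xi_+-\xi_->0$. Then some column is \emph{flat}, meaning $f_j\equiv v$. Every $f_j$ is at least $v$ on $[\xi_-,\xi_+]$, and each core column attains $v$ there. Let $\mathcal J_+$ and $\mathcal J_-$ be the core columns with $c_j\ge0$ and $c_j\le0$, respectively. Then
\[
f_j(\xi)=v+c_j(\xi-\xi_-)\ \text{ for }j\in\mathcal J_+,\qquad
f_j(\xi)=v+c_j(\xi-\xi_+)\ \text{ for }j\in\mathcal J_-.
\]
So the profiles with columns in $\mathcal J_+$ form a planar set, as do those with columns in $\mathcal J_-$.

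In round $t\ge1$, Player~2 minimizes $f_j(\xi^t)$, where
\[
\xi^t=\frac{\sum_{r<t}x^r_{1,1}+\alpha x^{t-1}_{1,1}}{t+\alpha}.
\]
In particular $f_{j_t}(\xi^t)\le v$. With $K$ from Lemma~\ref{lem:core}, it follows for $t\ge K$ that
\begin{equation}\label{eq:sides}
c_{j_t}>0\implies\xi^t\le\xi_-,\qquad c_{j_t}<0\implies\xi^t\ge\xi_+.
\end{equation}

\paragraph{No interior plateau.}
After exchanging the rows if necessary, $\xi_+=1$. Let $t_1\le\infty$ be the first round in which row~2 has positive probability. Split the rounds $t\ge K$ into those before $t_1$, round $t_1$, and those after $t_1$. Each of the first two blocks uses a single row, so it is planar. In the third block $\xi^t<1$, so its columns lie in $\mathcal J_+$ by \eqref{eq:sides}. Proposition~\ref{prop:planar} gives $\reg(T)\le KD+3C_0$.

\paragraph{Logarithmic upper bound.}
Split rounds $K,\dots,T$ greedily into maximal blocks whose columns all lie in $\mathcal J_+$ or all lie in $\mathcal J_-$. Suppose consecutive blocks start at $s$ and $s'$. Then slopes of both signs occur in rounds $s,\dots,s'$. By \eqref{eq:sides}, two of the numbers $\xi^s,\dots,\xi^{s'}$ differ by at least $\theta$. Each of these numbers is within $(s'-s+\alpha)/s$ of $\frac1s\sum_{r<s}x_{1,1}^r$. Hence $s'\ge(1+\theta/2)s-\alpha$, and there are $O(\log T)$ blocks. By Proposition~\ref{prop:planar}, each adds at most $C_0$ to the energy.

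\paragraph{Logarithmic lower bound.}
Suppose $0<\xi_-<\xi_+<1$, and let $\xi^*$ be the midpoint. There is $\eta>0$ with $f_j(\xi^*)\ge v+\eta$ for every non-flat column. Using $\xi^*$ and a flat column as comparators in the regret gives
\[
\reg(T)\ge\eta\cdot|\{1\le t\le T:j_t\text{ is not flat}\}|.
\]

Choose an integer $\lambda\ge3$ with $2/\lambda<\min(\xi_-,1-\xi_+)$. Suppose the columns in rounds $t,\dots,\lambda t$ are all flat, for some $t\ge1$. Then the difference between Player~1's two scores in \eqref{eq:ofp} is constant in rounds $t+1,\dots,\lambda t$, and lexicographic tiebreaking selects the same row in all of them. The other row has total weight at most $t+1\le2t$. So $\xi^{\lambda t}$ is within $2/\lambda$ of $0$ or $1$, and it lies outside $[\xi_-,\xi_+]$. There $\min_jf_j<v$, so $j_{\lambda t}$ is not flat, a contradiction.

Every interval $[t,\lambda t]$ thus contains a non-flat round, and $\reg(T)=\Omega(\log T)$. \qed

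\section{Proof of Theorem~\ref{thm:lb}: Lower Bound on the Identity Matrix}\label{app:lb}

Write $p=y_1$ and $q=-y_2$. For $t\ge2$, play follows \eqref{eq:rules} with $\alpha=1$ and all diagonal entries equal to one. Say that a round \emph{starts cycle $k$} if, for some ordering $(h,a,b)$ of the actions and some constants $P,Q$,
\[
p=P\mathbf 1+(0,-k,1-2k),\qquad q=Q\mathbf 1,
\]
and the profile played in that round is $(h,a)$.

Round $1$ starts cycle $1$, with $(h,a,b)=(3,1,2)$, $P=1$ and $Q=1/3$. Indeed, Player~1 strictly prefers action $3$, and Player~2 resolves a three-way tie in favor of action $1$.

From the start of cycle $k$, play goes through the following six stages. Vectors are listed in the order $(h,a,b)$, at the end of each stage.

\begin{center}
\begin{tabular}{ccccc}
\toprule
Stage & Profile & Rounds & $p-P\mathbf 1$ & $q-Q\mathbf 1$\\
\midrule
1 & $(h,a)$ & $k$ & $(0,\,0,\,1-2k)$ & $(k,\,0,\,0)$\\
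2 & $(a,a)$ & $1$ & $(0,\,1,\,1-2k)$ & $(k,\,1,\,0)$\\
3 & $(a,b)$ & $2k$ & $(0,\,1,\,1)$ & $(k,\,2k+1,\,0)$\\
4 & $(b,b)$ & $k$ & $(0,\,1,\,k+1)$ & $(k,\,2k+1,\,k)$\\
5 & $(b,h)$ & $k+1$ & $(k+1,\,1,\,k+1)$ & $(k,\,2k+1,\,2k+1)$\\
6 & $(h,h)$ & $k+1$ & $(2k+2,\,1,\,k+1)$ & $(2k+1,\,2k+1,\,2k+1)$\\
\bottomrule
\end{tabular}
\end{center}

To verify the table, note that after a profile $(i,j)$ the scores in \eqref{eq:rules} are $p+e_j$ and $q+e_i$. These are the vectors that one more round of $(i,j)$ would produce. Under recency tiebreaking, the profile is thus repeated exactly when $i$ would still maximize $p$ and $j$ would still minimize $q$ after the repetition. This holds for every repetition within stages 1, 3, 4, 5 and 6. At the end of each of stages 1--5, one player strictly prefers the next listed action and the other keeps its action.

At the end of stage 6, Player~1 keeps $h$. Player~2 leaves $h$, faces a tie between $a$ and $b$, and chooses the more recent action $b$. Moreover, $p_h-p_b=k+1$, $\;p_h-p_a=2(k+1)-1$, and all coordinates of $q$ are equal. So the next round starts cycle $k+1$, with ordering $(h,b,a)$.

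Cycle $k$ lasts $6k+3$ rounds, so it starts in round $3k^2-2$. The energy $\max p-\min q$ rises by one in stage 2 and is constant in every other stage. It equals $2/3$ in round $1$, and hence $k-1/3$ at the start of cycle $k$. Round $T+1$ belongs to cycle $k=\lfloor\sqrt{T/3+1}\rfloor$. Therefore $\reg(T)=\Psi(y^{T+1})\in\{k-\frac13,k+\frac23\}$. \qed

\begin{remark}\label{rem:lex}
For $\alpha=1$, no dimension-free bound holds even under lexicographic tiebreaking. Run OFP on $I_n$ from $x_1^0=x_2^0=e_1$. Suppose that $k<n$, the last profile was $(k,k)$, $p=(1,2,\dots,k,0,\dots,0)$, and $q_h=0$ exactly for $h>k$. This holds in round $1$ with $k=1$. By \eqref{eq:rules}, the run continues with $k$ rounds of $(k,k+1)$ and one round of $(k+1,k+1)$, after which the same description holds for $k+1$. At $k=n-1$, the regret is $n-1$.
\end{remark}

\end{document}
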